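\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Kp}{K_{\mathbf{p}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Maj}{\operatorname{Maj}}

\title{The Optimal Size of Adelic Neural Networks:\\ Balls, Cosines and Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adelic layer processes real and $p$-adic coordinates in separate branches that communicate through gates. Guigon, Dixon, Randon-Furling and Sander proved universality when the gates are indicators of balls, and also when the real branch is gated by cosines of $p$-adic fractional parts. We determine how small a stack of such layers can be, and find that the two kinds of gates are far from equivalent.
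Consider uniform approximation, to accuracy $\eps$, of Lipschitz functions of $d_0$ real and $D$ $p$-adic variables. With ball gates and $p$-adic weights of magnitude at most $\exp(\eps^{-O(1)})$, the optimal size is $\eps^{-(d_0+D)/2}$ up to a factor $\sqrt{\log(1/\eps)}$. With cosine gates, $D$ disappears from the exponent: the optimal size is $\Theta(\eps^{-d_0/2})$ if $d_0\ge1$. If $d_0=0$, size $O(\log(1/\eps))$ suffices, with a single cosine whose frequency is the only parameter that depends on the target.
Bounded size is impossible, whatever the weights, although cosine networks of bounded size have infinite VC dimension. Cosines do not help $p$-adic outputs, for which the exponent is $D/2$. Finally, if the fractional part is used without the cosine, as a rational number, three layers of bounded size are universal on $p$-adic inputs, for real and $p$-adic outputs alike.
\end{abstract}

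\section{Introduction}

A finite string of digits can be read from either end. The $p$-adic metric gives most weight to the lowest digit of an integer, and the real metric to the highest. The fractional part $\{u/p^s\}_p$ passes from one reading to the other: as a real number, it is dominated by the $s$-th digit of $u$, however large $s$ is. A ball indicator only reports whether the first $s$ digits of $u$ match a fixed string.

\citet{guigon} use both operations to connect the branches of a neural layer on $\R^{d_0}\times\prod_i\Q_{p_i}^{d_i}$. Their basic layer has one expert for each ball of a partition, and the number of experts is exponential in the number of digits read. They therefore propose two relaxations, overlapping balls and cosines of fractional parts, and suggest using the second with few frequencies. Their theorems concern density, and leave open what the relaxations save.

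\paragraph{Why the choice of gate could seem immaterial.}
Indicators and cosines span the same space of functions, and in a single layer they need the same order of terms in the worst case (Proposition~\ref{prop:single}). But adelic layers can be composed. We show that covers then still leave the optimal exponent unchanged, whereas cosines remove the $p$-adic dimension from it altogether.

\paragraph{Contributions.}
Write $D=\sum_i d_i$. We study the least size at which stacked layers approximate every $1$-Lipschitz function to accuracy $\eps$.
\begin{itemize}
\item \textbf{The optimal exponents (Theorem~\ref{thm:main}).} For real outputs, the exponent of $1/\eps$ is $(d_0+D)/2$ with balls and $d_0/2$ with cosines. For $p$-adic outputs it is $D/2$ in both cases.
\item \textbf{One frequency suffices (Proposition~\ref{prop:cos}).} On $p$-adic inputs, a fixed network of size $O(\log(1/\eps))$ followed by one adjustable cosine approximates all real targets.
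\item \textbf{Bounded size does not suffice (Proposition~\ref{prop:maj}).} A cosine network of bounded size cannot reproduce even the sign of the majority of many digits. VC dimension is of no use here, and the proof combines $p$-adic cell decomposition with equidistribution.
\item \textbf{A universal network of bounded size (Proposition~\ref{prop:phase}).} \citet{guigon} observe that a cosine cannot gate a $p$-adic branch. The phase inside the cosine can, since it is rational. With this one change, bounded size suffices on $p$-adic inputs.
\end{itemize}

\section{Background}

\paragraph{Fractional parts and characters.}
The fractional part $\{u\}_p$ is the unique element of $\Z[1/p]\cap[0,1)$ congruent to $u\in\Q_p$ modulo $\Z_p$. It is additive modulo $\Z$, and on $\Z[1/p]$ it is the usual fractional part. An injective character $\chi:\Z_p\to\Q_p^\times$ has the form $\chi(u)=a^u=\sum_j\binom uj(a-1)^j$ with $a\in1+p\Z_p$, $a\neq\pm1$. It is locally analytic and $1$-Lipschitz, its image has finite index in $\Z_p^\times$, and $\chi(p^\mu)-1$ has valuation between $\mu$ and $\mu+O(1)$.

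\paragraph{Approximation over $\Q_p$.}
\citet{mihara} proves that character networks are universal, and \citet{kisspal} find the minimal width of universal $p$-adic ReLU networks. \citet{zubarev} gives a $p$-adic superposition theorem whose outer function depends on the target. We know of no earlier determination of size in terms of accuracy for character networks or adelic networks.

\paragraph{Optimal size over $\R$.}
\citet{yar18} shows that ReLU networks need size $\Theta(\eps^{-d/2})$ for Lipschitz functions on $[0,1]^d$, using the bit extraction of \citet{bmm}. Our decoders follow his method, with a median over shifted grids as in \citet{lu}. The idea of reading a table from one weight with a periodic function is used by \citet{yz}, who obtain size $O(\log^2(1/\eps))$; this is the closest precedent for Proposition~\ref{prop:cos}. In the adelic model the periodic function never sees the real input, which is why only part of the dimension disappears. Proposition~\ref{prop:phase} is modelled on the floor--exponential--step networks of \citet{shen}. Real universal networks of bounded size, and the gap between universality and infinite VC dimension, are studied by \citet{yar21,yar23}. We use one result on real networks.

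\begin{theorem}[{\citealp{gj}; \citealp[Theorem~8.4]{ab}}]\label{thm:gj}
A class of $\{0,1\}$-valued functions with $W$ real parameters, evaluated by an algorithm with at most $t$ arithmetic operations and comparisons of real numbers, has VC dimension at most $4W(t+2)$.
\end{theorem}

\paragraph{Subanalytic functions.}
The $p$-adic subanalytic functions are closed under composition. They include polynomials, locally analytic functions on $\Z_p$ extended by zero, and the indicator of $\{(u,v):|u|_p\le|v|_p\}$. Call $g$ a \emph{similarity} on a ball if $|g(z)-g(z')|_p=\kappa|z-z'|_p$ there, for a constant $\kappa\ge0$.

\begin{theorem}[{\citealp[3.2, 3.3, 3.7 and 3.11]{ccl}}]\label{thm:ccl}
Let $g:\Q_p^w\times\Z_p\to\Q_p$ be subanalytic. There are $R_0,m\in\N$ such that, for each $\omega\in\Q_p^w$, some non-empty set $Z\subset\Q_p$ of at most $R_0$ points has the following property: $g(\omega,\cdot)$ is a similarity on every ball $U\subset\Z_p$ of radius at most $p^{-m}\operatorname{dist}(U,Z)$.
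\end{theorem}

This is the Jacobian property, with $Z$ the set of centres of a cell decomposition. It implies that $g(\omega,\cdot)$ is a similarity on all but at most $R_0p^m$ of the balls of any given radius.

\section{Notations}

\paragraph{Domain and targets.}
Fix distinct primes $p_1,\dots,p_M$ with $M\ge1$, dimensions $d_1,\dots,d_M\ge1$ and $d_0\ge0$, and an output prime $p\in\{p_1,\dots,p_M\}$. Let $\Kp=\prod_i\Z_{p_i}^{d_i}$ and $K=[0,1]^{d_0}\times\Kp$. The distance $d$ on $K$ is the maximum over all coordinates. Let $\cL_\R$ and $\cL_p$ be the sets of $1$-Lipschitz maps from $K$ to $[-1,1]$ and to $\Z_p$. By connectedness, elements of $\cL_p$ do not depend on the real input.

Hidden coordinates may use a fixed finite set $\Sigma$ of primes, containing the $p_i$ and at least one further prime $q$. \citet[Appendix~E]{guigon} allow such changes of primes; see also Section~\ref{sec:oneprime}. Fix an injective character $\chi_\ell$ for each $\ell\in\Sigma$, and the continuous sigmoid $\sigma(t)=\min(1,\max(0,t))$. Implied constants may depend on all these data, and $\eps$ is small.

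\paragraph{Gates and networks.}
Given centres $\bc_\ell$, exponents $s_\ell\in\N$, and frequency vectors $\boldsymbol\gamma_\ell$ with entries in $\{0,\dots,\ell^{s_\ell}-1\}$, we define \emph{ball}, \emph{phase} and \emph{cosine} gates on $\bz=(\bz_\ell)_{\ell\in\Sigma}$ by
\[
\mathbf 1\big[\bz_\ell\equiv\bc_\ell\bmod\ell^{s_\ell}\text{ for all }\ell\big],\qquad
\theta(\bz)=\sum_\ell\Big\{\frac{\langle\boldsymbol\gamma_\ell,\bz_\ell-\bc_\ell\rangle}{\ell^{s_\ell}}\Big\}_\ell\in\Q,\qquad
\cos2\pi\theta(\bz).
\]
A \emph{layer} sends $(\bx,\bz)$ to $(\bx',\bz')$, possibly of other dimensions, where
\[
\bx'=\sum_jg_j(\bz)\,C_j\,\sigma(A_j\bx+\bb_j),\qquad
\bz'_\ell=\sum_jg_{\ell j}(\widehat\bz_\ell)\,C_{\ell j}\,\chi_\ell(A_{\ell j}\bz_\ell+\bb_{\ell j}).
\]
Here the $g$'s are gates and $\widehat\bz_\ell$ omits the block $\bz_\ell$. The entries of $A_{\ell j},\bb_{\ell j}$ lie in $\Z_\ell$, and those of $C_{\ell j}$ in $\Q_\ell$. A \emph{network} is a composition of layers whose hidden $\ell$-adic coordinates stay in $\Z_\ell$ for all inputs in $K$. There are three types.
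\begin{itemize}
\item In a \emph{ball network} all gates are ball gates. This includes partitions and covers.
\item In a \emph{cosine network} the gates $g_j$ of the real branch may also be cosine gates.
\item In a \emph{phase network}, in addition, any gate may be a phase gate.
\end{itemize}
The first two types stack the layers of \citet{guigon}; the third is new.

\paragraph{Size and height.}
The \emph{size} of a network is its total number of layers, coordinates, gates and scalar parameters. Its \emph{shape} lists the dimensions and the kinds of gates; there are $2^{O(W)}$ shapes of size at most $W$. Its \emph{height} is the least integer $H\ge1$ such that all $s_\ell\le H$ and all entries of the $C_{\ell j}$ have absolute value at most $\ell^H$. Real weights are never restricted.

\paragraph{Programs.}
We describe our networks as programs acting on a bounded number of registers. Each register is real or $\ell$-adic, and starts with an input coordinate or with $0$. A program is a list of instructions of three kinds.
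\begin{itemize}
\item A \emph{real step}, of cost $1$, updates the real registers using a bounded number of affine combinations, maxima and minima of their contents.
\item A \emph{read}, of cost $\ell^s$, takes the residue $a\in\{0,\dots,\ell^s-1\}$ of one $\ell$-adic register modulo $\ell^s$. It then applies to the registers of each field an affine map that depends on $a$. At a prime $\ell'$ the coefficients must lie in $\ell^{-s}\Z_{\ell'}$, and the results in $\Z_{\ell'}$ for every input. Taking $s=0$ gives an unconditional update.
\item A \emph{load}, of cost $1$, puts $R\cos2\pi\{\gamma u/q^s\}_q$ in a real register, where $u$ is a $q$-adic register and $R,\gamma,s$ are constants.
\end{itemize}

\paragraph{Cells.}
For $0<\delta\le1$, let $k_i$ be the least integer with $p_i^{-k_i}\le\delta$. Fixing the first $k_i$ digits of every $p_i$-adic coordinate cuts $\Kp$ into $N\asymp\delta^{-D}$ \emph{$\delta$-cells}. They have diameter at most $\delta$ and mutual distances greater than $\delta$. List these $O(\log N)$ digits $a_1,a_2,\dots$ coordinate by coordinate, lowest digit first, and let $B_j$ be the product of the bases of the digits before $a_j$. The cell of $\bz$ has number
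\[
n(\bz)=\sum_ja_jB_j\in\{0,\dots,N-1\}.
\]
We write $\bc_n$ for a point of the cell numbered $n$. A program can copy an input to a register $y$ and read its digits in turn, setting $y\leftarrow(y-a)/p_i$ together with $u\leftarrow u+aB_j$ or $u\leftarrow b^{aB_j}u$. Hence, for any integer $b\ge2$,
\begin{equation}\label{eq:address}
\text{$n(\bz)$ or $b^{n(\bz)}$ can be put in any register at cost $O(1+\log N)$.}
\end{equation}

\section{Optimal size theorem}

\begin{mdframed}[nobreak=true]
\begin{theorem}[Optimal size of adelic networks]\label{thm:main}
Fix $\lambda>d_0+D$. The least $W$ such that every target is within uniform distance $\eps$ of a network of size at most $W$ and height at most $\eps^{-\lambda}$ behaves as follows as $\eps\to0$.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
Networks & $\cL_\R$, $d_0\ge1$ & $\cL_\R$, $d_0=0$ & $\cL_p$\\
\midrule
ball & $\widetilde\Theta(\eps^{-(d_0+D)/2})$ & $\widetilde\Theta(\eps^{-D/2})$ & $\widetilde\Theta(\eps^{-D/2})$\\[2pt]
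cosine & $\Theta(\eps^{-d_0/2})$ & $O(\log(1/\eps))$, tends to $\infty$ & $\widetilde\Theta(\eps^{-D/2})$\\[2pt]
phase & $\Theta(\eps^{-d_0/2})$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
Here $\widetilde\Theta(f)$ means $O(f)$ and $\Omega\big(f/\sqrt{\log(1/\eps)}\big)$. Only the lower bounds in the $\widetilde\Theta$ entries use the restriction on height. The upper bounds of the first row hold with partitions in every layer.
\end{theorem}
\end{mdframed}

The proof rests on four lemmas. The first stores a table in one frequency. The other three are proved in the appendices.

\begin{lemma}[Memory]\label{lem:memory}
Let $b\ge2$ be an integer, $q^s\ge b^N$, and $t_0,\dots,t_{N-1}\in\{0,\dots,b-1\}$. There is $\gamma\in\{0,\dots,q^s-1\}$ such that the numbers $\rho_n=\{\gamma b^n/q^s\}_q$ satisfy
\[
b\rho_n=t_n+\rho_{n+1}\qquad(0\le n<N).
\]
In particular, for any $w_0,\dots,w_{N-1}\in[-1,1]$, some $\gamma$ gives $|\cos2\pi\rho_n-w_n|\le2\pi/b$ for all $n<N$.
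\end{lemma}

\begin{proof}
The reals in $[0,1)$ whose first $N$ digits in base $b$ are $t_0,\dots,t_{N-1}$ form a half-open interval of length $b^{-N}$. It contains some $\gamma/q^s$. Since $\rho_n$ is the usual fractional part of $b^n\gamma/q^s$, the identity follows. For the last claim take $t_n=\lfloor b\arccos(w_n)/2\pi\rfloor$.
\end{proof}

\begin{lemma}[Compilation]\label{lem:compile}
Let a program have cost $T\ge1$, and let $m\in\N$ be at least every exponent $s$ in its loads. Some network of size $O(T)$ and height $O(m+T)$ computes its real registers exactly and its $\ell$-adic registers modulo $\ell^m$. It has one cosine gate per load, and its other gates form partitions into balls (proof in Appendix~\ref{app:compile}).
\end{lemma}

\begin{lemma}[Decoders]\label{lem:decode}
The following programs exist (proof in Appendix~\ref{app:decode}).
\begin{enumerate}
\item[(i)] For fixed $e\ge1$ and any $t:\{0,\dots,N-1\}\to\{0,\dots,q^e-1\}$, a program of reads, of cost $O(\sqrt N)$, that computes $t(n)$ from $n$ in $q$-adic registers.
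\item[(ii)] Let $d_0\ge1$, let $r\ge2$ be a power of $2$, and let $B$ be the least power of $2$ with $B^2\ge Nr^{d_0}$. There is a program of $O(B)$ real steps, each $2^{O(B)}$-Lipschitz, with inputs $\bx\in[0,1]^{d_0}$ and $n\in\{0,\dots,N-1\}$. It is fixed except for $B$ integers in $[0,2^{O(B)}]$, its \emph{words}, which some steps assign to a register. For any $1$-Lipschitz $f_0,\dots,f_{N-1}:[0,1]^{d_0}\to[-1,1]$, some choice of words makes the output within $3/r$ of $f_n(\bx)$ for all $\bx$ and $n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gate patterns]\label{lem:patterns}
Fix $L$ points of $K$ and the shape of a ball or cosine network of size at most $W$, where $W\ge2$. Over all networks of this shape and height at most $H$, the array of values of the ball gates at these points takes at most $(LWH)^{O(W^2)}$ values (proof in Appendix~\ref{app:patterns}).
\end{lemma}

\begin{proposition}[Ball gates]\label{prop:ball}
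Networks gated by partitions approximate $\cL_\R$ to accuracy $\eps$ with size and height $O(\eps^{-(d_0+D)/2})$, and $\cL_p$ with size and height $O(\eps^{-D/2})$.
\end{proposition}

\begin{proof}
Let $F\in\cL_p$. Its digit $F_j$ of weight $p^j$ is constant on $p^{-j-1}$-cells. By \eqref{eq:address} and Lemma~\ref{lem:decode}(i), it can be computed at cost $O(p^{jD/2})$, and one more read adds $p^jF_j$ to the output. Doing this for all $j$ with $p^{-j}>\eps$ costs $O(\eps^{-D/2})$.

Let $F\in\cL_\R$ and $d_0=0$. On each $2^{-j}$-cell put $\varphi_j=\lfloor2^jF(\bc_n)\rfloor$, so that $|\varphi_j-2^jF|\le2$. The integers $F_0=\varphi_0$ and $F_j=\varphi_j-2\varphi_{j-1}$ lie in $[-6,6]$, and $F_j$ is constant on $2^{-j}$-cells. The sum $\sum_{j\le J}2^{-j}F_j=2^{-J}\varphi_J$ is within $2^{1-J}$ of $F$. It is computed in the same way, from the tables $F_j+6$.

Let $F\in\cL_\R$ and $d_0\ge1$. Take $\eps/2$-cells, put $n(\bz)$ in a real register, and apply Lemma~\ref{lem:decode}(ii) with $f_n=F(\cdot,\bc_n)$ and $6/\eps\le r<12/\eps$. The cost is $O(B)=O(\eps^{-(d_0+D)/2})$.

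In each case we finish with Lemma~\ref{lem:compile}, taking $m=\lceil\log_2(1/\eps)\rceil$.
\end{proof}

\begin{proposition}[Cosine gates]\label{prop:cos}
Cosine networks of height $O(\eps^{-(d_0+D)}\log(1/\eps))$ approximate $\cL_\R$ to accuracy $\eps$ with size $O(\eps^{-d_0/2})$ if $d_0\ge1$, and with size $O(\log(1/\eps))$ if $d_0=0$. In the second case there is one cosine gate, and only its frequency depends on the target.
\end{proposition}

\begin{proof}
Take $\eps/2$-cells. By \eqref{eq:address}, we can put $u=b^{n(\bz)}$ in a $q$-adic register at cost $O(\log(1/\eps))$, whatever $b$ is. By Lemma~\ref{lem:memory}, one load with $s=O(N\log b)$ then returns any prescribed $[-R,R]$-valued function of the cell, with error at most $2\pi R/b$.

If $d_0=0$, take $R=1$ and $b=\lceil4\pi/\eps\rceil$, and load $F(\bc_{n(\bz)})$.

If $d_0\ge1$, take the program of Lemma~\ref{lem:decode}(ii) for a \emph{single} function, with $12/\eps\le r<24/\eps$, so that $B\asymp\eps^{-d_0/2}$. For each cell $n$, let $w_i(n)$ be the words with which it approximates $F(\cdot,\bc_n)$ within $\eps/4$. Replace each assignment of the $i$-th word by a load of $w_i(n(\bz))$, with $R=2^{O(B)}$. There are $O(B)$ steps, each $2^{O(B)}$-Lipschitz, so the loading errors move the output by at most $2^{O(B^2)}/b$. This is below $\eps/4$ for some $b=2^{O(B^2)}$, and then $s=O(NB^2)=O(\eps^{-(d_0+D)})$. Lemma~\ref{lem:compile} concludes both cases.
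\end{proof}

\begin{proposition}[Phase gates]\label{prop:phase}
Phase networks with three layers, size $O(1)$ and height $O(\eps^{-D}\log(1/\eps))$ approximate $\cL_p$ to accuracy $\eps$, and also $\cL_\R$ if $d_0=0$.
\end{proposition}

\begin{proof}
Take $\eps/2$-cells. The image of $\chi_q$ has finite index in $\Z_q^\times$, so it contains a power $b=\chi_q(\alpha)$ of $p$ with $4/\eps\le b=O(1/\eps)$.

The residue of $z\in\Z_{p_i}$ modulo $p_i^{k_i}$ is $p_i^{k_i}\{z/p_i^{k_i}\}_{p_i}$. Thus $n=n(\bz)$ is an integer combination of $D$ phase gates, and the first layer outputs it in $\Z_q$, using constant experts. The second layer computes $\chi_q(\alpha n)=b^n$ and $\chi_q(\alpha n+\alpha)=b^{n+1}$. The numbers $\rho_n$ and $\rho_{n+1}$ of Lemma~\ref{lem:memory} are then phase gates of the third layer.

For $F\in\cL_\R$, choose $t_n$ with $(F(\bc_n)+1)/2\in[t_n/b,(t_n+1)/b]$. The output $2\rho_n-1$ is within $2/b$ of $F(\bc_n)$.

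For $F\in\cL_p$, choose $t_n\equiv F(\bc_n)\bmod b\Z_p$. Since $\rho_n\in\Z[1/q]\subset\Z_p$, the output $-\rho_{n+1}=t_n-b\rho_n$ is within $|b|_p=1/b$ of $F(\bc_n)$.
\end{proof}

We turn to lower bounds.

\begin{proposition}[Counting bounds]\label{prop:count}
Suppose that networks of size at most $W$ and height at most $H$ approximate a class to accuracy $\eps$.
\begin{enumerate}
\item[(i)] For $\cL_\R$ and networks of any type, $W^2=\Omega(\eps^{-d_0})$, with a constant independent of $H$.
\item[(ii)] For $\cL_\R$ and ball networks, $W^2\log(H/\eps)=\Omega(\eps^{-(d_0+D)})$.
\item[(iii)] For $\cL_p$ and ball or cosine networks, $W^2\log(H/\eps)=\Omega(\eps^{-D})$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $y_1,\dots,y_L\in K$ have mutual distances at least $4\eps$, every function $\sum_a\pm\max(0,2\eps-d(\cdot,y_a))$ lies in $\cL_\R$. The networks must therefore produce all $2^L$ sign patterns at these points. Fix a shape and regard the gate values as further inputs of the real branch. By Theorem~\ref{thm:gj}, the sign of the output has VC dimension at most $V=CW^2$ for a constant $C$. By Sauer's lemma, once the gate values at the $L\ge V$ points are given, there are at most $(eL/V)^V$ sign patterns. If $L<V$ there is nothing to prove.

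(i) Take $L\asymp\eps^{-d_0}$ points with $\bz=0$. No gate depends on $\bx$, so the gate values can be absorbed in the matrices $C_j$. Hence $2^L\le2^{O(W)}(eL/V)^V$, which gives $L=O(W^2)$.

(ii) Take $L\asymp\eps^{-(d_0+D)}$ points. Lemma~\ref{lem:patterns} gives $2^L\le(LWH)^{O(W^2)}$. Since we may assume $W\le L$, the claim follows.

(iii) Let $p^{-j-1}\le\eps<p^{-j}$, and take one point in each of the $L\asymp\eps^{-D}$ cells at scale $p^{-j}$. Every function equal to $0$ or $p^j$ on each cell lies in $\cL_p$. Its values are recovered from an approximant by testing whether the output is divisible by $p^{j+1}$. This test is one more ball gate, so Lemma~\ref{lem:patterns}, with height $H+j+1$, concludes as in (ii).
\end{proof}

When $d_0=0$, counting patterns at integer points says nothing about cosine networks. Indeed, Lemma~\ref{lem:memory} holds at any prime. So if $b=\chi_p(\alpha)$ is an integer larger than $2\pi$, the networks $z\mapsto\cos2\pi\{\gamma\chi_p(\alpha z)/p^s\}_p$ shatter $\{0,\dots,N-1\}$ for every $N$. We must use the values between the sample points.

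\begin{proposition}[No bounded size with cosines]\label{prop:maj}
Let $z\in\Z_p$ be one input coordinate, the others being $0$. Let $\Maj_k(z)=1$ if the first $k$ digits of $z$ sum to more than $k(p-1)/2$, and $\Maj_k(z)=-1$ otherwise. For every $W$ and all large $k$, no real-valued cosine network of size at most $W$, of any height, has the sign of $\Maj_k$ on all of $\Z_p$.
\end{proposition}

\begin{proof}
Suppose that such networks $G_k$ exist for infinitely many $k$. We pass to subsequences freely, and may assume that all $G_k$ have the same shape. Integrals are taken against Haar measure.

\emph{Step 1: making the ball gates constant.} Freeze the ball gates at an arbitrary $0/1$ assignment $\beta$, and extend $\chi_p$ by zero. Each $p$-adic coordinate $u$ becomes a subanalytic function of $z$ and the weights. So does the $0/1$ outcome of each test $|u-c|_p\le|c'|_p$, with $c,c'$ as further parameters. A $0/1$-valued similarity is constant. By Theorem~\ref{thm:ccl}, for each $k$ there is a ball $U$, of radius independent of $k$, on which all $p$-adic tests of $G_k$ are constant for all $\beta$. We may assume that $U$ does not depend on $k$. By induction on the layers, all actual ball gates, and all $\ell$-adic coordinates with $\ell\ne p$, are constant on $U$. We may also assume that the values of the ball gates do not depend on $k$.

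On $U$, the $J$ cosine gates thus have the form $\cos2\pi(\{h_{ki}(z)\}_p+\alpha_{ki})$, where $\alpha_{ki}$ is constant and $h_{ki}$ is an affine combination of $p$-adic coordinates. Put
\[
\phi_k=(\{h_{ki}\}_p)_{i\le J}:U\to(\R/\Z)^J,\qquad e_{k,m}=\exp(2\pi\mathrm i\langle m,\phi_k\rangle)\quad(m\in\Z^J).
\]

\emph{Step 2: locally, $e_{k,m}$ oscillates at one scale.} We have $e_{k,m}=\exp(2\pi\mathrm i\{h\}_p)$ with $h=\sum_im_ih_{ki}$, and all these functions $h$ belong to one subanalytic family. Suppose that $h$ is a similarity of ratio $\kappa$ on a ball $U'\subset U$ of radius $p^{-j}$. If $\kappa\le p^j$, then $h$ is constant modulo $\Z_p$ on $U'$. Otherwise $\kappa=p^t$ with $t>j$. Then $h$ is constant modulo $\Z_p$ on balls of radius $p^{-t}$. On the $p$ children of a ball of radius $p^{1-t}$ it takes all $p$ values in a coset of $p^{-1}\Z_p/\Z_p$. By Theorem~\ref{thm:ccl}, there is therefore a constant $R$ with the following property.
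\begin{quote}
$(*)$ For all $k,m,j$, on all but at most $R$ of the balls $U'\subset U$ of radius $p^{-j}$, one of two things holds. Either $e_{k,m}$ is constant on $U'$; or, for some $t>j$, it is constant on the balls of radius $p^{-t}$ in $U'$ and has mean zero on those of radius $p^{1-t}$.
\end{quote}

\emph{Step 3: equidistribution.} Let $\Lambda$ be the group of $m\in\Z^J$ such that $e_{k,m}$ is constant on $U$ for all large $k$. It can only grow when we shrink $U$ or pass to a subsequence. Subgroups of $\Z^J$ satisfy the ascending chain condition, so we may assume that neither operation enlarges $\Lambda$. Let $\Gamma\subset(\R/\Z)^J$ be its annihilator, fix $z_0\in U$, and put $\psi_k=\phi_k-\phi_k(z_0)$. Since $\Lambda$ is finitely generated, $\psi_k$ maps $U$ into $\Gamma$ for large $k$.

Let $m\notin\Lambda$ and fix a large $j$. By maximality, for large $k$ the function $e_{k,m}$ is constant on no ball of radius $p^{-j}$ in $U$. Then $(*)$ gives $|\int_Ue_{k,m}|\le Rp^{-j}$. As $j$ is arbitrary, $\int_Ue_{k,m}\to0$. By Weyl's criterion, the law of $\psi_k(z)$, for $z$ uniform in $U$, converges to the Haar probability measure of $\Gamma$.

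\emph{Step 4: the sign of $G_k$ correlates with $\psi_k$.} Once a linear piece of $\sigma$ is chosen at every real neuron, each pre-activation $y$ and the output are polynomials of bounded degree in the cosine gates. Take the functions $y$, $y-1$ and the output, over all such choices. These are boundedly many real trigonometric polynomials in $\psi_k$, of bounded degree, and their signs determine the sign of $G_k$.

Restrict them to the identity component $\Gamma^0$, which is a torus and is open in $\Gamma$. They lie in a fixed finite-dimensional space. Along a subsequence, each one either vanishes identically for all $k$ or, after positive rescaling, converges uniformly to a non-zero real-analytic function. The limits are all non-zero at some point of $\Gamma^0$. Hence there is a non-empty open set $O\subset\Gamma^0$ such that, along a subsequence, $G_k(z)$ has one fixed sign whenever $\psi_k(z)\in O$. Choose a continuous $f\ge0$ on $\Gamma$, non-zero and supported in $O$. By Step~3,
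\begin{equation}\label{eq:corr}
\lim_k\Big|\int_U\Maj_k\cdot f(\psi_k)\Big|=\lim_k\int_Uf(\psi_k)>0.
\end{equation}

\emph{Step 5: majority does not.} Let $E_t$ denote averaging over balls of radius $p^{-t}$. Let $\eta_k$ be twice the probability that the sum of $k$ random digits is within $p$ of its mean. By the central limit theorem, $\eta_k\to0$. Resampling one digit changes $\Maj_k$ only on this event, so $\|E_t\Maj_k-E_{t-1}\Maj_k\|_1\le\eta_k$ for all $t\ge1$. By symmetry $|E_0\Maj_k|\le\eta_k$, and so $\|E_j\Maj_k\|_1\le(j+1)\eta_k$.

In the integral $\int_{U'}\Maj_k\,e_{k,m}$ we may replace $\Maj_k$ by $E_j\Maj_k$ in the first case of $(*)$, and by $E_t\Maj_k-E_{t-1}\Maj_k$ in the second. Hence, for every $m$ and all large $j$,
\[
\Big|\int_U\Maj_k\,e_{k,m}\Big|\le p^j(j+1)\eta_k+Rp^{-j}.
\]
Letting $k\to\infty$ and then $j\to\infty$ shows that the left side tends to $0$. Since $f$ is a uniform limit of trigonometric polynomials, this contradicts \eqref{eq:corr}.
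\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each type of network contains the previous one. The upper bounds are Propositions~\ref{prop:ball}--\ref{prop:phase}, whose heights are below $\eps^{-\lambda}$ for small $\eps$. The polynomial lower bounds are Proposition~\ref{prop:count}. Finally $p^{-k}\Maj_k\in\cL_\R$, and any approximant with error $\eps<p^{-k}$ has its sign. By Proposition~\ref{prop:maj}, the size of cosine networks therefore tends to infinity.
\end{proof}

\section{Architecture}

\subsection{A universal formula}

In one variable, the network of Proposition~\ref{prop:phase} fits on a line.

\begin{mdframed}[nobreak=true]
\begin{corollary}
Let $p\ne q$ be primes. The maps
\[
z\longmapsto-\Big\{\frac{\gamma}{q^s}\,b^{\,1+p^k\{z/p^k\}_p}\Big\}_q\ \in\ \Z[1/q]\subset\Z_p,\qquad b,k,s,\gamma\in\N,
\]
are uniformly dense in the continuous maps $\Z_p\to\Z_p$.
\end{corollary}
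\end{mdframed}

\begin{proof}
Let $F$ be continuous and let $b>1$ be a power of $p$. By uniform continuity, $F(z)\bmod b$ depends only on $n=z\bmod p^k$ for some $k$. Apply Lemma~\ref{lem:memory} with $t_n=F(n)\bmod b$. The displayed map equals $-\rho_{n+1}\equiv t_n\pmod{b\Z_p}$.
\end{proof}

\subsection{One layer instead of many}

The saving from cosines requires composition. In a single layer, a small budget of frequencies fails, even if they are chosen for the target and the experts cost nothing.

\begin{proposition}\label{prop:single}
Consider sums $\sum_{j\le J}g_j(\bz)f_j(\bx)$ with ball or cosine gates $g_j$ and arbitrary real functions $f_j$. The least $J$ with which they approximate every element of $\cL_\R$ to accuracy $\eps$ is $\Theta(\eps^{-D})$.
\end{proposition}

\begin{proof}
The partition into $\eps$-cells gives the upper bound. For the lower bound, fix $\bx$ and take the $N$ cells at scale $4\eps$. Every function equal to $\pm2\eps$ on each cell lies in $\cL_\R$, and the cell averages of an approximant have the same signs.

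Averaging a ball gate over cells gives a multiple of a ball gate with all $s_{p_i}\le k_i$, and there are at most $2^MN$ of these. Averaging a cosine gate gives a combination of the real and imaginary parts of one of the $N$ characters of $\prod_i(\Z/p_i^{k_i}\Z)^{d_i}$. So the vector of averages lies in the span of $2J$ vectors from a fixed list of $CN$ vectors in $\R^N$, with $C=2^M+2$. If $2J\le N$, there are at most $(eCN/2J)^{2J}$ such spans, and each meets at most $(eN/2J)^{2J}$ open orthants. Thus $2^N\le(eCN/2J)^{4J}$, which forces $J=\Omega(N)$.
\end{proof}

\subsection{One prime instead of two}\label{sec:oneprime}

The auxiliary prime is not the source of the separation between balls and cosines.

\begin{proposition}
Let $M=1$. Proposition~\ref{prop:cos} holds with hidden coordinates in $\R$ and $\Q_p$ only, if the size $O(\log(1/\eps))$ is replaced by $O(\log^2(1/\eps))$.
\end{proposition}

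\begin{proof}
Run the same programs with $q=p$. A second prime was needed only to compile the $O(\log(1/\eps))$ one-digit reads in \eqref{eq:address}. We simulate each of them, modulo $p^\mu$, without gates. For $0\le a<p$, the number $v_a=1-(y-a)^{p-1}$ is congruent modulo $p$ to the indicator of $y\equiv a\pmod p$. Each application of $v\mapsto3v^2-2v^3$ doubles the number of correct digits. After $\lceil\log_2\mu\rceil$ applications, set
\[
y\leftarrow\frac1p\Big(y-\sum_aav_a\Big),\qquad u\leftarrow u\sum_ab^{aB_j}v_a.
\]
This uses $O(\log\mu)$ affine maps and products, and loses one digit of precision. With $\iota$ and $\tau$ as in Appendix~\ref{app:compile}, products have bounded size, because
\[
\tau^{-1}\big(\iota(u+v)-\iota(u)-\iota(v)\big)=\iota(u)\iota(v)\equiv uv\pmod{p^\mu}.
\]
It suffices to take $\mu=s+O(\log(1/\eps))$, where $s$ is the exponent in the loads. Then the height is $O(\mu)$ and $\log\mu=O(\log(1/\eps))$.
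\end{proof}

\section{Discussion and Perspectives}

\paragraph{The cost of connectedness.}
No information flows from the real branch to a $p$-adic one. This accounts for both exponents that remain in the cosine row. The real input cannot address the memory of Lemma~\ref{lem:memory}, which leaves $d_0/2$. A value read by a cosine cannot return to a $p$-adic branch, which leaves $D/2$. On purely $p$-adic inputs, the architecture is thus exponentially more economical for real outputs than for $p$-adic ones.

\paragraph{Theoretical scope.}
We count parameters, not bits. The frequency in Proposition~\ref{prop:cos} has $O(\eps^{-D}\log(1/\eps))$ digits when $d_0=0$. It needs $\Omega(\eps^{-D})$ digits, since it must distinguish the $2^N$ targets in the proof of Proposition~\ref{prop:single}. We make no claim about training. Our lower bounds for real outputs of stacked layers are proved for the piecewise linear sigmoid.

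\paragraph{What remains open.}
For cosine networks with $d_0=0$, the optimal size tends to infinity and is $O(\log(1/\eps))$, but our lower bound gives no rate. In the $\widetilde\Theta$ entries we do not know whether the factor $\sqrt{\log(1/\eps)}$ or the restriction on height can be removed. By Proposition~\ref{prop:count}, the exponents are unchanged for heights up to $\exp(\eps^{-o(1)})$.

\appendix

\section{From programs to networks}\label{app:compile}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
The real registers are continuous on $K$, hence bounded. On a bounded set, $\max(0,t)=R\sigma(t/R)$ for large $R$. Also $t=\max(0,t)-\max(0,-t)$ and $1=\sigma(1)$. So real affine maps are exact experts of bounded size, a real step takes boundedly many layers, and a load takes one layer with one cosine gate. An ungated branch uses the partition with a single ball.

\emph{Reads, with affine experts.} Suppose for now that $\ell$-adic experts may be affine. Two features of the model need attention: a ball has the same radius in all $\ell$-adic coordinates, and a prime cannot gate its own branch.

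Let there be $e$ registers at $\ell$, of which the first is read. One layer multiplies the others by $\ell^s$. The vector of registers then lies in $(a,0,\dots,0)+\ell^s\Z_\ell^e$. These $\ell^s$ balls belong to a partition with $O(\ell^s)$ members: start from $\Z_\ell^e$, and keep splitting every ball of radius greater than $\ell^{-s}$ that meets the first axis. A second layer uses this partition to apply the required maps in all fields other than $\Q_\ell$, and to write the integer $a$ in a spare register at a prime $\ell'\ne\ell$. Its $\ell$-adic branch undoes the multiplication.

Two more layers read the spare register in the same way, modulo the least power of $\ell'$ that is at least $\ell^s$, and apply the required map in $\Q_\ell$. A read thus has size $O(\ell^s)$, and the whole program has size $O(T)$.

\emph{Replacing affine experts by characters.} For $\mu\ge1$, put $\tau=\chi_\ell(\ell^\mu)-1$ and
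\[
\iota(u)=\frac{\chi_\ell(\ell^\mu u)-\chi_\ell(0)}{\tau}=\sum_{j\ge1}\binom uj\tau^{j-1}\equiv u\pmod{\ell^\mu}\qquad(u\in\Z_\ell).
\]
In every affine expert, replace each register $u$ by $\iota(u)$ and the constant $1$ by $\chi_\ell(0)$. This gives a character expert of bounded size. If its inputs are correct modulo $\ell^\nu$, with $0\le\nu\le\mu$, and the affine coefficients have absolute value at most $\ell^h$, with $h\ge0$, its outputs are correct modulo $\ell^{\nu-h}$. The losses $h$ add up to $O(T)$ over the layers, and the exponents of the ball gates are $O(T)$. Take $\mu=m+CT$ with $C$ a large constant. By induction on the layers, all coordinates stay in $\Z_\ell$, every gate keeps its value, and the final registers are correct modulo $\ell^m$. Since $\tau$ has valuation $\mu+O(1)$, the height is $O(m+T)$.
\end{proof}

\section{On decoding tables}\label{app:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}(i)]
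Let $B$ be the least power of $q$ with $B^2\ge N$, and pad $t$ with zeros. A register $y$ holds $n=iB+j$ with $0\le i,j<B$. Read $j=y\bmod B$, and set
\[
y\leftarrow(y-j)/B,\qquad w\leftarrow\sum_{i'<B}t(i'B+j)\,q^{ei'},\qquad w''\leftarrow0.
\]
Read $i=y\bmod B$, and set $y\leftarrow q^i$. Then repeat the following pair of reads $B$ times.
\begin{itemize}
\item Read $a=w\bmod q^e$, and set $w\leftarrow(w-a)/q^e$ and $w'\leftarrow a$.
\item Read $a=y\bmod q$, and set $y\leftarrow(y-a)/q$ and $w''\leftarrow w''+aw'$.
\end{itemize}
In round $i'=0,\dots,B-1$ we have $w'=t(i'B+j)$, and the second read returns $1$ if $i'=i$ and $0$ otherwise. So $w''=t(n)$ at the end, and the cost is $O(B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}(ii)]
Let $\eta=1/(2d_0+1)$. If $j\ge1$ and $y\in[0,2^j)$ has fractional part at most $1-\eta$, the top bit of $\lfloor y\rfloor$ is $\sigma(1+(y-2^{j-1})/\eta)$. Subtracting its contribution and repeating, we obtain the bits of $\lfloor y\rfloor$ with one real step each.

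\emph{The table.} Index the pairs $(n,\bg)$, where $\bg\in\{0,\dots,r-1\}^{d_0}$, by $\nu=nr^{d_0}+\sum_{l=1}^{d_0}g_lr^{l-1}$. Put $\varphi_\nu=\lfloor rf_n(\bg/r)\rfloor$, and $\varphi_\nu=0$ for the remaining $\nu<B^2$. Then $|\varphi_\nu|\le r$, and $|\varphi_\nu-\varphi_{\nu-1}|\le1$ unless $r$ divides $\nu$. For $0\le i<B$, let
\[
\Delta_{i,0}=\varphi_{iB},\qquad\Delta_{i,j}=\varphi_{iB+j}-\varphi_{iB+j-1}\quad(0<j<B).
\]
Since $r$ and $B$ are powers of $2$, $r\nmid j$ implies $r\nmid iB+j$. In that case write $\Delta_{i,j}+1$ with two bits. Otherwise write $\Delta_{i,j}+2r$ with $\log_2r+3$ bits. The word $w_i$ is the concatenation of these strings over $j$. Its layout does not depend on $i$ or on the $f_n$. Its length is $B'\le2B+(B/r+1)(\log_2r+3)=O(B)$, because $B\ge\sqrt r$.

\emph{Computing $\varphi_\nu$ from $\nu$.} Extract bits to write $\nu=iB+j$. Select the word
\[
w_i=\sum_{i'<B}\min\big(w_{i'},\,2^{B'}\sigma(1-|i-i'|)\big),
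\]
one term at a time. Extract its bits to recover $\Delta_{i,0},\Delta_{i,1},\dots$ in turn, and accumulate
\[
\varphi_\nu=\sum_{j'<B}\max\big(-2r\beta_{j'},\min(2r\beta_{j'},\Delta_{i,j'})\big),\qquad\beta_{j'}=\sigma(j-j'+1).
\]
This takes $O(B)$ real steps on boundedly many registers, with coefficients of size $2^{O(B)}$.

\emph{Locating $\bx$.} For $h=0,\dots,2d_0$, put $y_l=(r-1)x_l+h\eta\in[0,r)$. For each $l$, the fractional part of $y_l$ exceeds $1-\eta$ for at most one $h$. So for at least $d_0+1$ values of $h$, bit extraction returns $\bg=(\lfloor y_l\rfloor)_l$. Then $\|\bg/r-\bx\|_\infty\le2/r$, and $\varphi_\nu/r$ is within $3/r$ of $f_n(\bx)$. Run the computation for every $h$ and output the median of the $2d_0+1$ results, which is one real step. A majority of the results are within $3/r$ of $f_n(\bx)$, hence so is the median.
\end{proof}

\section{On counting gate patterns}\label{app:patterns}

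We need an explicit dependence on the degree in a bound of the kind studied by \citet{bp}. It comes from adapting the linear algebra argument of \citet{rbg}.

\begin{lemma}\label{lem:rbg}
Let $f_1,\dots,f_m$ be polynomials of degree at most $\Delta$ in $W$ variables over $\Q_\ell$. As $\omega$ ranges over $\Q_\ell^W$, the set $I(\omega)=\{i:|f_i(\omega)|_\ell>1\}$ takes at most $(2m\Delta+1)^W$ values.
\end{lemma}

\begin{proof}
For each value $I$, choose $\omega_I$ with $I(\omega_I)=I$, and put $Q_I=\prod_{i\in I}\ell f_i^2$. At $\omega_I$, the factor $\ell f_i^2$ has absolute value at least $\ell$ if $i\in I$, and at most $1/\ell$ otherwise. The matrix $\big(Q_{I'}(\omega_I)/Q_I(\omega_I)\big)_{I,I'}$ is therefore congruent to the identity modulo $\ell$. So the $Q_I$ are linearly independent polynomials of degree at most $2m\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
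Fix the exponents of the ball gates, in one of at most $(H+1)^W$ ways. Fix $\ell\in\Sigma$, and let $\omega$ collect the at most $W$ weights and centres in $\Q_\ell$. Put $\mu=H(W+1)$ and $P(u)=\sum_{j<\mu}\binom uj(\chi_\ell(1)-1)^j$, so that $P\equiv\chi_\ell\pmod{\ell^\mu}$ on $\Z_\ell$.

For each of the $L$ points and each $0/1$ assignment $\beta$ to the ball gates, run the $\ell$-adic branches with the gates frozen at $\beta$ and with $P$ in place of $\chi_\ell$. Every coordinate $u$ becomes a polynomial $\tilde u$ in $\omega$. A layer turns a degree bound $\Delta$ into $\mu(\Delta+1)$, so all degrees are at most $(2\mu)^W$.

Suppose that $\beta$ gives the true gate values in the first $t$ layers. Each layer multiplies errors by at most $\ell^H$, so by induction the outputs of layer $t$ satisfy $\tilde u\equiv u\pmod{\ell^{\mu-tH}}$. As $\mu-tH\ge H$, a test $u\equiv c\pmod{\ell^s}$ in the next layer is equivalent to $|\ell^{-s}(\tilde u-c)|_\ell\le1$.

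There are at most $LW2^W$ polynomials $\ell^{-s}(\tilde u-c)$ for each $\ell$. Knowing which of them have absolute value greater than $1$, at every prime, determines all ball gates at all $L$ points, one layer after another. By Lemma~\ref{lem:rbg}, the number of arrays is at most
\[
(H+1)^W\big(2LW\,2^W(2\mu)^W+1\big)^{W|\Sigma|}=(LWH)^{O(W^2)}.\qedhere
\]
\end{proof}

\end{document}
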